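# Pool and Level: Optimal Fairness via Agent-Awareness for Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness via agent-awareness (FAA) is the largest gap between the excess risks of two agents in federated learning (FL). For linear models in clusters of radius $r$, Chu et al. (2022) bound the FAA of their algorithm FOCUS by $r^2$. Their bound presumes that the optimal clustering has been reached, and it does not decrease with the amount of data.

We determine, up to absolute constants, the smallest FAA attainable from $n$ samples per agent in dimension $d$ when no excess risk may exceed a budget $\tau$. At the budget $r^2$ of FOCUS, the optimum is $\tilde\Theta(\min\{r^2,\sqrt d/n\})$. It drops to $\tilde\Theta(\min\{r^2,r/\sqrt n,\sqrt d/n\})$ once the budget also reaches $d/(4n)$, in units of the loss, and the constant $1/4$ is sharp. We also give a training procedure that converges geometrically without a warm start or cluster separation. For smooth and strongly convex losses with $\beta$-Hölder Hessians, we prove matching bounds that equal $\tilde\Theta(\sqrt d/n+(d/n)^{1+\beta/2})$ for large $n$.

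## 1 Introduction

Agents in a federation rarely hold data of the same quality. Equal losses are then a poor goal, because an agent with noisy labels has a large loss under every model. Chu et al. (2022) proposed to equalize *excess risks* instead, and called the largest gap between them FAA.

Their algorithm FOCUS clusters the agents by expectation-maximization, and its guarantee has two parts. From a warm start and on separated clusters, it converges to a neighborhood of the cluster centers. At the optimal clustering, its FAA for linear models is bounded by the squared cluster radius $r^2$, while that of FedAvg grows with the distance between clusters.

This argument bounds the gap between excess risks by their size. Equalizing them could be much easier than making them small. However, no agent observes its excess risk, since its Bayes error is unknown. We therefore ask: *How small can FAA be with finite data, and how much accuracy does that cost?*

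We answer with an algorithm, Pool and Level (PAL), and matching lower bounds. Let $G$ bound the loss of each agent at its cluster model. Let $\Lambda=\log(E/\alpha)$ for $E$ agents and failure probability $\alpha$. For $\varepsilon$ below a small constant, our main theorem gives the following sample sizes in the setting of the FOCUS fairness theorem.

| Requirement | Samples per agent, necessary and sufficient up to constants |
|---|---|
| Every excess risk at most $\varepsilon r^2$ | $(G/r^2)\,d/\varepsilon$ |
| FAA at most $\varepsilon r^2$, every excess risk at most $r^2$ | $(G/r^2)\sqrt{d\Lambda}/\varepsilon$ |
| FAA at most $\varepsilon r^2$ | $(G/r^2)\min\{\Lambda/\varepsilon^2,\sqrt{d\Lambda}/\varepsilon\}$ |

**Technical contributions.** All contributions of this paper are theoretical.

- We characterize the trade-off between FAA and the largest excess risk for linear models (Theorem 4.4). The lower bound holds even for centralized algorithms that know the clusters.
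- We prove geometric convergence from any initialization without separation (Theorem 4.2). This yields a fairness guarantee for unknown clusters (Corollary 4.6).
- We show that changing only the soft labels of the optimal FOCUS solution already drives FAA to zero (Proposition 4.5).
- We find the optimal FAA, at the optimal order of accuracy, for smooth and strongly convex losses (Theorem 4.8).

## 2 Related work

**Fair Federated Learning.** Mohri et al. (2019) and Li et al. (2020) balance the losses of agents. Agarwal and Zhang (2022) and Zhang et al. (2023) minimize the largest excess risk of a single model. The closest successor to FOCUS is EAGLE (Erraji et al., 2026), which penalizes the variance of the excess risks. Its analysis takes the optimal local losses as known and proves convergence to a stationary point. We know of no earlier minimax rate for FAA.

**Clustered Federated Learning.** The analysis of IFCA (Ghosh et al., 2020), like that of FOCUS, needs a warm start. Su et al. (2022) obtain global convergence for mixed regression, where the agents of a cluster share one parameter. Our pooling step iterates the test-then-average method of Marienwald et al. (2021), with split-sample distance estimates as in Kong et al. (2020). The idea of that step is theirs.

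**Estimating Losses and Functionals.** Estimating the loss of an estimator goes back to Stein (1981); see also Li (1989) and Cai and Guo (2018). Signal strength in regression can be estimated from about $\sqrt d$ samples (Dicker, 2014; Kong and Valiant, 2018), and we use an estimator of this kind. Hiding signal in an unknown noise level is a standard lower-bound device (Ingster et al., 2010). So is placing bumps on an exponential packing (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). In our problem, the algorithm may choose a model precisely because its loss is easy to assess. This freedom causes the transition at $1/4$, and the lower bounds must account for it.

## 3 Fair Federated Learning from Finite Data

### 3.1 FAA under a Risk Budget

Each of $E\ge2$ agents holds $n$ independent samples from its own distribution. Agent $e$ has a population loss $\mathcal L_e$ on $\mathbb R^d$ with minimizer $\theta_e^*$. Its excess risk is $\mathcal E_e(\theta)=\mathcal L_e(\theta)-\mathcal L_e(\theta_e^*)$. As in Chu et al. (2022), models $\theta_1,\dots,\theta_E$ have
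$$\mathrm{FAA}=\max_{e,f}|\mathcal E_e(\theta_e)-\mathcal E_f(\theta_f)|.$$

**Definition 3.1 (Optimal fairness).** Fix a class of instances, $\alpha\in(0,1/4]$ and $\tau\in(0,\infty]$. Let $\Phi(\tau)$ be the infimum of all $\phi$ for which some randomized algorithm, with access to all the data, satisfies on every instance
$$\Pr\big[\mathrm{FAA}\le\phi\ \text{ and }\ \max_e\mathcal E_e(\theta_e)\le\tau\big]\ge1-\alpha .$$
If there is no such $\phi$, then $\Phi(\tau)=\infty$.

Throughout, $\Lambda=\log(E/\alpha)$, and we assume
$$\Lambda\ge C_0,\qquad d\ge C_0\Lambda$$
for a large absolute constant $C_0$. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants, unless stated otherwise.

In the *linear model*, $y=\langle\theta_e^*,x\rangle+\epsilon$ with independent $x\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma_e^2)$. The noise levels $\sigma_e$ are unknown. The loss is the squared error, so $\mathcal E_e(\theta)=\|\theta-\theta_e^*\|^2$. The covariance $\delta^2I_d$ used by Chu et al. reduces to this case by replacing $r$ with $\delta r$.

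### 3.2 Pool and Level (PAL)

**Method overview.** PAL first trains an *anchor* $w_e$ near $\theta_e^*$ for each agent. It then moves every agent to a common level of excess risk. From an anchor $w$ and a fresh batch of size $b$, an agent computes
$$\eta_i=y_i-\langle w,x_i\rangle,\qquad g=\frac1b\sum_i\eta_ix_i,\qquad \hat v=\frac1{b^2}\sum_i\eta_i^2. \tag{1}$$
Write $a=\theta_e^*-w$ and $\xi=g-a$, so that $\mathbb E\xi=0$. A step $w+tg$ has excess risk
$$\|tg-a\|^2=t^2\|g\|^2+(1-2t)\|a\|^2-2t\langle a,\xi\rangle. \tag{2}$$

The first term is observed, and the last involves only one coordinate of the noise. Only $\|a\|^2$ is expensive to estimate, and its coefficient vanishes at $t=1/2$. PAL therefore moves as close to a half step as the budget allows.

**Pooling step.** Let $\gamma$ be an integer lower bound on the cluster sizes. Agent $e$ uses three fresh batches of size $b$ and sends $z_e^{i}=w_e+g_e^{i}$ for $i=1,2,3$. The server finds the set $N_e$ of the $\gamma$ agents $f$ with the smallest values of
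$$\hat d_{ef}=\langle z_e^{1}-z_f^{1},\,z_e^{2}-z_f^{2}\rangle .$$
It returns the new anchor $w_e=\gamma^{-1}\sum_{f\in N_e}z_f^{3}$.

**Leveling step.** This step uses one fresh batch of size $n$. It takes bounds $\|w_e-\theta_e^*\|\le r$ and $\mathcal L_e(w_e)\le G$, where $0<r^2\le G$. Define
$$v=\frac Gn,\qquad \bar r=\min\{r,\sqrt{dv}\},\qquad D=\min\{r^2,v\sqrt{d\Lambda}\},\qquad F=\min\{r^2,\bar r\sqrt{v\Lambda}\}. \tag{3}$$
Note that $F\le D\le\bar r^2$. For a budget $\tau\ge\min\{r^2,4dv\}$ and suitable absolute constants $C_1,C_2$, put $\tau'=\min\{\tau,4dv\}$ and
$$\Xi=\sqrt{dv}\Big(1+C_1\sqrt{\tfrac\Lambda n}+C_1\sqrt{\tfrac\Lambda d}\Big),\qquad \varphi=C_2\Big[F+\Big(1-2\sqrt{\tfrac{\tau}{dv}}\Big)_+D\Big].$$

> **Algorithm 1: Leveling, run separately by each agent**
>
> 1. If $r^2\le v\Lambda$, return $w_e$.
> 2. Compute (1). Let $\hat A$ be $\|g\|^2-d\hat v$ clipped to $[0,r^2]$.
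> 3. If $r^2>4dv$, set $t=1$ and $\hat{\mathcal E}=d\hat v$. Otherwise set $t=\min\{1/2,(\sqrt{\tau'}-r)/\Xi\}$ and $\hat{\mathcal E}=t^2\|g\|^2+(1-2t)\hat A$.
> 4. Draw a uniform unit vector $U$ orthogonal to $g$.
> 5. Return $\theta_e=w_e+tg+pU$, where $p=\sqrt{(\tau'-\varphi-\hat{\mathcal E})_+}$.

Leveling takes $O(nd)$ time per agent and needs no communication.

## 4 Theoretical Analysis of PAL

We first show that pooling finds good anchors. We then determine the optimal fairness, for linear models and afterwards for general convex losses.

### 4.1 Convergence Analysis

**Assumption 4.1 (Clustered agents).** The linear model holds with all $\sigma_e\le\sigma$. The agents form unknown clusters $S_1,\dots,S_M$, each of size at least $\gamma$. There are centers $w_m^*$ with $\|\theta_e^*-w_m^*\|\le r$ for $e\in S_m$.

Let $\rho_k=\max_e\|w_e^{(k)}-\theta_e^*\|$ be the error after $k$ rounds. In statements involving $T$ rounds, $\Lambda$ denotes $\log(ET/\alpha)$.

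**Theorem 4.2.** *Under Assumption 4.1, suppose that for a sufficiently large absolute constant $C$,*
$$q:=C\sqrt{\frac{\sqrt{d\Lambda}+d/\gamma}{b}}\le\frac12 .$$
*From any initialization, with probability at least $1-\alpha$,*
$$\rho_k\le q^k\rho_0+4r+2q\sigma\qquad\text{for all }k\le T.$$
*On the same event, suppose that $k<T$ and that distinct centers are more than $4r+q(\sigma+\rho_k)$ apart. Then in round $k+1$, every $e\in S_m$ has $N_e\subseteq S_m$ and*
$$\|w_e^{(k+1)}-w_m^*\|\le r+C(\sigma+\rho_k)\sqrt{d/(\gamma b)}.$$

*Proof sketch.* Comparing two agents takes about $\sqrt d$ samples, and averaging $\gamma$ agents divides the variance by $\gamma$. Both errors scale with $\sigma+\rho_k$, which gives a contraction. The proof is in Appendix A. ∎

**Remarks.** The corresponding result of Chu et al. (their Theorem 4.2) assumes separated clusters, a warm start, and local datasets of order $d$. Its squared error has a floor $2MKr$ for $K$ local steps. Our first bound needs none of these assumptions, and its squared floor is $O(r^2)$. Our second bound asks for separation above $4r$, whereas their warm-started analysis asks for $2r$.

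### 4.2 Fairness Analysis

**Linear models.** Chu et al. analyze fairness after the optimal clustering has been reached. The next assumption describes this situation, with $w_e$ the center of the cluster of $e$. It allows any number of clusters and outliers.

**Assumption 4.3 (Anchored agents).** The linear model holds. The algorithm is given numbers $0<r^2\le G$ and fixed anchors with $\|w_e-\theta_e^*\|\le r$ and $\mathcal L_e(w_e)\le G$.

Returning the anchors shows $\Phi(r^2)\le r^2$, which is the bound in their Theorem 4.6. Our main result determines $\Phi$.

**Theorem 4.4.** *Under Assumption 4.3, with the notation (3), for every $n\ge1$ and every $\tau\in[\min\{r^2,4dv\},\infty]$,*
$$\boxed{\ \Phi(\tau)\ \asymp\ F+\Big(1-2\sqrt{\frac{\tau}{dv}}\Big)_+D\ }$$
*Algorithm 1 attains the upper bound. Moreover, $\Phi(\tau)=\infty$ for $\tau\le c\min\{r^2,dv\}$.*

*Proof sketch.* A step of size $t$ costs about $t^2dv$ in excess risk, so the budget permits $t\approx\sqrt{\tau/(dv)}$. By (2), the resulting excess risk is known to accuracy $F+(1-2t)D$. The orthogonal move then raises it to the common level.

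For the converse, a fair algorithm yields a rule by which one agent predicts its own excess risk with failure probability $O(\alpha/E)$. We use two Gaussian priors whose squared radii differ by about $D$. Only a long step can cancel this difference, and a long step creates posterior fluctuations of order $F$. See Appendices B.1 and B.2. ∎

**Remarks.** At the budget of FOCUS, the theorem gives
$$\Phi(r^2)\asymp\min\{r^2,\ G\sqrt{d\Lambda}/n\}.$$
Thus FAA vanishes at rate $1/n$ while the bound $r^2$ on every excess risk is kept exactly. The improvement starts at $n\asymp(G/r^2)\sqrt{d\Lambda}$, long before an agent could learn its own parameter.

The constant $1/4$ is sharp. Take $r^2=v\sqrt{d\Lambda}$ and fix $\epsilon\in(0,1/4)$. For large $d/\Lambda$, the optimal FAA has order $r^2$ at $\tau=(1/4-\epsilon)dv$. At $\tau=dv/4$, it has order $r^2(\Lambda/d)^{1/4}$.

Algorithm 1 returns a personal model for each agent. Vanishing FAA is also possible with the predictors of FOCUS, which are weighted averages of $M$ shared models.

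**Proposition 4.5.** *Under Assumption 4.3, suppose that each anchor is one of $M\ge2$ given models at pairwise distance at least $2r$. Each agent can choose weights on these models so that, with probability at least $1-\alpha$, all excess risks lie within $C(D+r\sqrt{v\Lambda})$ of $r^2$.*

Combining the two steps of PAL removes the need for given anchors.

**Corollary 4.6.** *Under Assumption 4.1, let $r,\sigma>0$, $\gamma$ and a bound $\rho_0$ on the initial error be known. Put $T=\lceil\log_2(2+\rho_0/\sigma)\rceil$, and suppose $n\ge CT(\sqrt{d\Lambda}+d/\gamma)$. Let*
$$v=\frac{\sigma^2+r^2}{n},\qquad \varrho^2=\min\{r^2+v(\sqrt{d\Lambda}+d/\gamma),\ dv\}.$$
*Depending on the chosen budget, PAL achieves either of the following with probability at least $1-3\alpha$:*

1. *$\max_e\mathcal E_e(\theta_e)\lesssim\varrho^2$ and $\mathrm{FAA}\lesssim v\sqrt{d\Lambda}$;*
2. *$\max_e\mathcal E_e(\theta_e)\lesssim dv$ and $\mathrm{FAA}\lesssim\varrho\sqrt{v\Lambda}$.*

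When $v(\sqrt{d\Lambda}+d/\gamma)\le r^2\le\sigma^2$, these are the optimal orders for known clusters. Both statements are proved in Appendix B.3.

**Smooth and strongly convex loss functions.** Identity (2) relies on a quadratic loss. In general, the optimal FAA depends on the regularity of the Hessian.

**Assumption 4.7.** Fix $0<\mu<L$, $L_2>0$, $\sigma>0$ and $\beta\in[0,1]$.

- The known sample loss $\ell(\theta;z)$ is twice continuously differentiable in $\theta$, with $\|\nabla^2\ell\|\le L$.
- Each $\mathcal L_e$ is $\mu$-strongly convex, and $\|\nabla^2\mathcal L_e(\theta)-\nabla^2\mathcal L_e(\theta')\|\le L_2\|\theta-\theta'\|^\beta$.
- At each $\theta$, the noise $\nabla\ell(\theta;z)-\nabla\mathcal L_e(\theta)$ is sub-Gaussian with variance proxy $\sigma^2$ in every direction.
- Fixed anchors with $\|w_e-\theta_e^*\|\le r\le1$ are given.

For $\beta=0$ and $L_2=L$, the Hölder condition holds automatically.

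**Theorem 4.8.** *Under Assumption 4.7, define $\bar r,D,F$ by (3) with $v=1/n$. There is a constant $K$ such that*
$$\Phi(K\bar r^2)\asymp D+\bar r^{2+\beta},\qquad \Phi(\infty)\gtrsim F+\bar r^{2+\beta}.$$
*Here the constants depend only on $\mu,L,L_2,\sigma$. In particular, for $n\ge d/r^2$ and every $\tau\ge Kd/n$,*
$$\Phi(\tau)\asymp\frac{\sqrt{d\Lambda}}n+\Big(\frac dn\Big)^{1+\beta/2}.$$

*Proof sketch.* Each agent estimates its excess risk by an empirical Newton decrement and then levels. For the lower bound, we raise or lower the loss near each of exponentially many possible minimizers. A fair algorithm would have to predict these random signs with a halfspace. See Appendix B.4. ∎

**Remarks.** For $\beta=0$, the optimal FAA has order $\bar r^2$ at every budget $\tau\ge K\bar r^2$. Smoothness and strong convexity alone therefore allow nothing better than bounding the gap by the size of the excess risks. Any $\beta>0$ allows a polynomial gain.

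The convex bound of Chu et al. (their Theorem 4.7) is stated in terms of total variation distance and does not decrease with $n$. Our assumptions differ from theirs. We require sub-Gaussian gradients and smooth sample losses, and we do not require bounded losses.

## 5 Conclusion

We determined the optimal FAA for linear models across risk budgets, and for smooth and strongly convex losses at the optimal order of accuracy. For linear models, excess risks can be equalized from a factor $\sqrt{d/\Lambda}$ fewer samples than are needed to make them small. The optimal rate for small unknown clusters remains open, as does the full trade-off for non-quadratic losses.

## A Convergence Proof

Call an event *likely* if it fails with probability at most $Ce^{-3\Lambda}$. Since $\Lambda\ge C_0$, a bounded number of likely events for each pair of agents and each round hold together with probability at least $1-\alpha$.

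We use the following standard facts; see Vershynin (2018) for background. Each inequality in (F1) and (F2) fails with probability at most $2e^{-x}$.

- **(F1)** $|\chi_k^2-k|\le2\sqrt{kx}+2x$ (Laurent–Massart).
- **(F2)** A centered sub-Gaussian vector $N\in\mathbb R^d$ with variance proxy $V$ satisfies $|\langle u,N\rangle|\le C\|u\|\sqrt{Vx}$ for fixed $u$, and $\|N\|\le C\sqrt{V(d+x)}$. A uniform unit vector in dimension $k$ has proxy $C/k$.
- **(F3)** For two independent such vectors and a fixed matrix $B$, it is likely that $|\langle N,BN'\rangle|\le C\|B\|V\sqrt{d\Lambda}$. This follows from (F2) by conditioning on $N'$.

### A.1 Key Lemma

**Lemma A.1.** *In (1), let $b\ge\Lambda$ and $V\ge\mathcal L_e(w)/b$.*

*(a) Given the residuals $\eta_i$, the vector $\xi$ is Gaussian. It is likely that its conditional mean has norm at most $C\sqrt{V\Lambda}$ and that its conditional covariance is at most $CVI$.*

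*(b) For each fixed unit vector $u$, it is likely that*
$$|\langle u,\xi\rangle|\le C\sqrt{V\Lambda},\qquad \big|\|\xi\|^2-d\hat v\big|\le CV\sqrt{d\Lambda},$$
$$\|\xi\|\le\sqrt{dV}\big(1+C_1\sqrt{\Lambda/b}+C_1\sqrt{\Lambda/d}\big).$$

### A.2 Completing the Proof of Theorem 4.2

Condition on the first $k$ rounds and put $V=(\sigma+\rho_k)^2/b$. The hypothesis on $q$ gives $b\ge\Lambda$ and $\gamma b\ge d$.

Fix $e\ne f$ and let $u=\theta_e^*-\theta_f^*$. Given the residuals, $z_e^i-z_f^i=u+m_i+N_i$ for $i=1,2$, where $N_1,N_2$ are independent centered Gaussians. By Lemma A.1(a), it is likely that $\|m_i\|\le C\sqrt{V\Lambda}$ and that both covariances are at most $CVI$. Expanding the inner product and using (F2) and (F3), it is likely that
$$\big|\hat d_{ef}-\|u\|^2\big|\le2\epsilon\|u\|+\epsilon^2,\qquad \epsilon=C\sqrt V(d\Lambda)^{1/4}.$$
For $e=f$, this holds trivially.

The cluster of $e$ supplies at least $\gamma$ agents with $\hat d_{ef}\le(2r+\epsilon)^2$. Hence every $f\in N_e$ satisfies
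$$(\|u\|-\epsilon)^2\le\hat d_{ef}+2\epsilon^2\le(2r+2\epsilon)^2,$$
and so $\|\theta_e^*-\theta_f^*\|\le2r+3\epsilon$.

The third batches are independent of $N_e$. Given $N_e$, the difference between $w_e^{(k+1)}$ and $\gamma^{-1}\sum_{f\in N_e}\theta_f^*$ is an average of $\gamma b\ge d$ independent centered vectors. Their one-dimensional marginals are centered products of Gaussians, with sub-exponential norm at most $C(\sigma+\rho_k)$. By Bernstein's inequality on a $1/2$-net of the sphere, it is likely that this average has norm at most $C\sqrt{dV/\gamma}$. Therefore
$$\rho_{k+1}\le2r+3\epsilon+C\sqrt{dV/\gamma}\le2r+q(\sigma+\rho_k).$$
Iterating with $q\le1/2$ proves the first claim.

Under the separation hypothesis, agents of different clusters are more than $2r+3\epsilon$ apart. So $N_e\subseteq S_m$, and $\gamma^{-1}\sum_{f\in N_e}\theta_f^*$ lies within $r$ of $w_m^*$. This proves the second claim. ∎

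### A.3 Deferred Proof of Lemma A.1

Let $s^2=\mathcal L_e(w)=\sigma_e^2+\|a\|^2$. The case $s=0$ is trivial. Gaussian conditioning gives $x_i\mid\eta_i\sim N(a\eta_i/s^2,\ I-aa^\top/s^2)$. Hence
$$\xi\mid\eta\ \sim\ N\Big(\big(b\hat v/s^2-1\big)a,\ \ \hat v\,(I-aa^\top/s^2)\Big).$$
Here $b\hat v/s^2\sim\chi_b^2/b$, so by (F1) it is likely within $C\sqrt{\Lambda/b}$ of $1$. Since $\|a\|\le s$, this proves (a). The first bound of (b) then follows from (F2).

Let $u_0=a/\|a\|$, or any unit vector if $a=0$. The component of $\xi$ orthogonal to $u_0$ is $\sqrt{\hat v}$ times a standard Gaussian in dimension $d-1$. Thus
$$\|\xi\|^2=\langle u_0,\xi\rangle^2+\hat v\chi_{d-1}^2,$$
and (F1) gives the second bound. The third follows from the second and $\hat v\le V(1+C\sqrt{\Lambda/b})$. ∎

## B Fairness Analysis

Put $\kappa=\bar r/\sqrt{dv}+\sqrt{\Lambda/n}+\sqrt{\Lambda/d}$. If $r^2\ge v\Lambda$, then
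$$n\ge\Lambda,\qquad \kappa\le3,\qquad F=\bar r\sqrt{v\Lambda},\qquad \kappa D\le3F. \tag{4}$$
The first inequality uses $r^2\le G$. For the last, treat the three terms of $\kappa$ using $D\le v\sqrt{d\Lambda}$, $D\le\bar r\sqrt G$ and $D\le\bar r\sqrt{dv}$ respectively.

### B.1 Proof of Theorem 4.4: Upper Bound

If $r^2\le v\Lambda$, then $F=r^2\le\tau$ and the anchors suffice. Otherwise (4) holds. Fix an agent and work on the likely event of Lemma A.1(b), with $V=v$ and $u$ parallel to $a$. Since $\|g\|^2=\|a\|^2+2\langle a,\xi\rangle+\|\xi\|^2$,
$$\big|\hat A-\|a\|^2\big|\le\min\big\{r^2,\ Cr\sqrt{v\Lambda}+Cv\sqrt{d\Lambda}\big\}. \tag{5}$$

Let $Q=\|tg-a\|^2$. We claim that, for $C_2$ large enough,
$$Q\le\tau',\qquad |Q-\hat{\mathcal E}|\le\varphi/2. \tag{6}$$

*Case $r^2>4dv$.* Here $n>4d$ and $t=1$, so $Q=\|\xi\|^2\le\Xi^2\le4dv=\tau'$. Also $|Q-\hat{\mathcal E}|\le Cv\sqrt{d\Lambda}=CF$.

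*Case $r^2\le4dv$.* Here $\tau'\ge r^2$, so $0\le t\le1/2$ and $\sqrt Q\le(1-t)r+t\Xi\le\sqrt{\tau'}$. The right side of (5) is at most $CD$, and $r\le2\bar r$. So (2) gives
$$|Q-\hat{\mathcal E}|\le C(1-2t)D+CF.$$
Using $1/(1+x)\ge1-x$ and $\tau'\le4dv$,
$$1-2t=\Big(1-\frac{2(\sqrt{\tau'}-r)}{\Xi}\Big)_+\le\Big(1-2\sqrt{\frac\tau{dv}}\Big)_++C\kappa .$$
Together with (4), this proves (6).

Since $U\perp g$, we have $\mathcal E_e(\theta_e)=Q+p^2-2p\langle U,a\rangle$. The projection of $a=g-\xi$ on $g^\perp$ has norm at most $\min\{\|a\|,\|\xi\|\}\le C\bar r$. Also $p\le2\sqrt{dv}$. By (F2), it is likely that
$$|2p\langle U,a\rangle|\le C\sqrt{dv}\,\bar r\sqrt{\Lambda/d}=CF\le\varphi/2 .$$

If $p>0$, then $\mathcal E_e(\theta_e)$ is within $\varphi$ of $\hat{\mathcal E}+p^2=\tau'-\varphi$. If $p=0$, then $\hat{\mathcal E}\ge\tau'-\varphi$ and $\mathcal E_e(\theta_e)=Q$, so (6) applies. In both cases $\mathcal E_e(\theta_e)\in[\tau'-2\varphi,\tau']$. A union bound over the agents finishes the proof. ∎

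### B.2 Proof of Theorem 4.4: Lower Bound

By translation, all anchors may be taken to be zero. We first reduce the problem to one agent.

**Lemma B.1.** *Let a prior on one agent's distribution give probability at least $1-2e^{-2\Lambda}$ to a set $\mathcal T$ of admissible distributions. Let $\Theta\subseteq\mathbb R^d$ contain every $\theta$ whose excess risk is at most $\tau$ under some member of $\mathcal T$. If $\phi>\Phi(\tau)$, there are functions $\theta(Z)\in\Theta$ and $\lambda(Z)\in\mathbb R$ of the agent's data $Z$ such that, under the prior,*
$$\Pr\big[|\mathcal E(\theta(Z))-\lambda(Z)|>\phi\big]\le9e^{-\Lambda}.$$

*Proof.* Take an algorithm that meets Definition 3.1 with some $\phi'<\phi$. Let $\pi(Z)$ be the infimum of $\Pr[|\mathcal E(\theta)-\lambda|>\phi\mid Z]$ over a countable dense subset of $\Theta\times\mathbb R$. By continuity of $\mathcal E$ and Fatou's lemma, every $(\theta,\lambda)\in\Theta\times\mathbb R$ has $\Pr[|\mathcal E(\theta)-\lambda|>\phi'\mid Z]\ge\pi(Z)$.

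Draw the agents independently from the prior. With probability at least $1-2\alpha$, all of them lie in $\mathcal T$ and the algorithm succeeds. In that case $\theta_e\in\Theta$ and $|\mathcal E_e(\theta_e)-\mathcal E_1(\theta_1)|\le\phi'$ for all $e$.

Condition on all the data, on the algorithm's randomness, and on the distribution of agent 1. This fixes every $\theta_e$ and the number $\mathcal E_1(\theta_1)$. The other distributions remain independent, each following its own posterior. Therefore
$$1-2\alpha\le\mathbb E\prod_{e\ge2}(1-\pi(Z_e))=(1-\mathbb E\pi)^{E-1}.$$
It follows that $\mathbb E\pi\le4\alpha/(E-1)\le8e^{-\Lambda}$. Choose the first pair in the countable set that comes within $e^{-\Lambda}$ of the infimum. ∎

Rescale so that $G=1$ and $v=1/n$. We may assume $r^2\ge\Lambda/n$. Indeed, otherwise $F=D=r^2$. Raising the sample size to $\lceil\Lambda/r^2\rceil$ cannot increase $\Phi$, and it leaves $\bar r=r$ and $F\ge r^2/\sqrt2$. So (4) is available.

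**Step 1: two priors.** Choose a small $c_2\le1/2$, then a much smaller $c_1$, and then $C_0$ large. The constants in Steps 2 and 3 do not depend on these choices. Set
$$A=c_1\bar r^2,\qquad \Delta=c_2\min\{A,\sqrt{d\Lambda}/n\},\qquad \zeta=6A\sqrt{\Lambda/d}.$$
Then $A\le c_1\min\{1,d/n\}$ and $c_1c_2D\le\Delta\le D$. Also
$$\zeta/\Delta=(6/c_2)\max\{\sqrt{\Lambda/d},\,An/d\}\le1/8.$$

Let $A_1=A$ and $A_0=A-\Delta$. Draw $j\in\{0,1\}$ uniformly. Given $j$, draw the parameter $a\sim N(0,A_jI/d)$ and use the noise variance $1-\zeta-A_j$.

Let $\mathcal T$ be the event $|\|a\|^2-A_j|\le\zeta$. By (F1), it fails with probability at most $2e^{-2\Lambda}$ for each $j$. On $\mathcal T$, we have $\|a\|\le\bar r$ and $\mathcal L(0)\le1$. Thus Lemma B.1 applies with $\Theta=\{\theta:\|\theta\|\le\sqrt\tau+\bar r\}$.

**Step 2: the data laws overlap.** Let $P_j$ be the law of the data $(X,y)$ given $j$, where $X\in\mathbb R^{n\times d}$. Given $X$, we have $y\sim N(0,V_j)$ with
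$$V_j=(1-\zeta)I+A_jW,\qquad W=XX^\top/d-I.$$
With probability at least $3/4$, the design lies in the set $\mathcal X$ on which
$$\|W\|_F^2\le\frac{Cn^2}d,\quad \|W\|\le C\Big(\sqrt{\frac nd}+\frac nd\Big),\quad \|X\|\le C(\sqrt n+\sqrt d),\quad \|X\|_F\le\sqrt{nd}+C. \tag{7}$$
The first bound is Markov's inequality with $\mathbb E\|W\|_F^2=n(n+1)/d$. The others are standard bounds for Gaussian matrices.

On $\mathcal X$,
$$\omega:=\max_j\|V_j-I\|\le\zeta+C\sqrt{An/d}\le\min\{1/10,\ C\kappa\}.$$
The conditional Kullback–Leibler divergence between the two laws is therefore at most
$$C\|V_1-V_0\|_F^2\le C\Delta^2n^2/d\le\Lambda/4.$$
The Bretagnolle–Huber inequality, $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, gives
$$\int_{X\in\mathcal X}\min(dP_0,dP_1)\ge\tfrac38e^{-\Lambda/4}. \tag{8}$$

**Step 3: the posteriors.** Given the data and $j$, we have $a\sim N(m_j,\Sigma_j)$, where
$$m_j=\frac{A_j}dX^\top V_j^{-1}y,\qquad \Sigma_j=\frac{A_j}dI-\frac{A_j^2}{d^2}X^\top V_j^{-1}X.$$
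On $\mathcal X$, we have $(A_j/d)\|X\|^2\|V_j^{-1}\|\le CA(1+n/d)\le1/2$. Hence
$$\Sigma_j\succeq\frac A{4d}I. \tag{9}$$

Since $A_1V_0-A_0V_1=(1-\zeta)\Delta I$,
$$m_1-m_0=\frac{(1-\zeta)\Delta}dX^\top V_1^{-1}V_0^{-1}y.$$
Under $P_0$, the vector $V_0^{-1/2}y$ is standard Gaussian given $X$. For $X\in\mathcal X$, Gaussian concentration shows that, except with conditional probability $e^{-\Lambda}$,
$$\|m_1-m_0\|\le\frac{\Delta\big(\|X\|_F+\sqrt{2\Lambda}\|X\|\big)}{d(1-\omega)^{3/2}}\le\Delta\sqrt{\frac nd}\,(1+C_3\kappa). \tag{10}$$

**Step 4: one dataset that serves both priors.** Let $\phi>\Phi(\tau)$, and take $\theta,\lambda$ from Lemma B.1. Define
$$Y_j=A_j+\|\theta\|^2-2\langle\theta,a\rangle-\lambda .$$
On $\mathcal T$, this differs from $\mathcal E(\theta)-\lambda$ by at most $\zeta$. Hence $\Pr[|Y_j|>\phi+\zeta\mid j]\le20e^{-\Lambda}$. By Markov's inequality, outside a set of data of $P_j$-measure $20e^{-\Lambda/2}$,
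$$\Pr\big[|Y_j|>\phi+\zeta\mid X,y,j\big]\le e^{-\Lambda/2}. \tag{11}$$

Now $40e^{-\Lambda/2}+e^{-\Lambda}<\frac38e^{-\Lambda/4}$. So by (8), some dataset with $X\in\mathcal X$ satisfies (10), and satisfies (11) for both $j$. Fix this dataset and put $h=\|\theta\|\sqrt{n/d}$.

Under the $j$-th posterior, $Y_j$ is Gaussian. By (9), its standard deviation is at least $h\sqrt{A/n}$. By (11), its mean has absolute value at most $\phi+\zeta$, and its standard deviation is at most $C(\phi+\zeta)/\sqrt\Lambda$. The two means differ by $\Delta-2\langle\theta,m_1-m_0\rangle$. Consequently,
$$2(\phi+\zeta)\ge\Delta\big(1-2h(1+C_3\kappa)\big), \tag{12}$$
$$\phi+\zeta\ge c_3h\sqrt{A\Lambda/n}, \tag{13}$$
where $c_3$ does not depend on $c_1$ or $c_2$.

**Step 5: conclusion.** Let $h_0=1/(4+12C_3)$.

- If $h\le h_0$, then (12) gives $\phi\ge\Delta/4-\zeta\ge\Delta/8\gtrsim D\ge F$.
- If $h>h_0$, use (13) and $\zeta\le6\sqrt{c_1}\sqrt{A\Lambda/n}$. For $c_1$ small, these give $\phi\gtrsim\sqrt{A\Lambda/n}\gtrsim F$.

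So $\phi\gtrsim F$ at every budget.

Now suppose $2\sqrt{\tau n/d}<1$. Since $\theta\in\Theta$, we have $h\le\sqrt{\tau n/d}+\kappa$. By (12), (4) and $\zeta\le6F$,
$$\Delta\big(1-2\sqrt{\tau n/d}\big)\le2\phi+2\zeta+C\kappa D\le2\phi+CF\lesssim\phi .$$
As $\Delta\gtrsim D$, the lower bound follows.

It remains to treat small budgets. Draw all agents from the prior, and condition on all the data and on the index $j$ of agent 1. If its design lies in $\mathcal X$, then (9) and Anderson's inequality show that $\mathcal E_1(\theta_1)$ stochastically dominates $\frac A{4d}\chi_d^2$. Hence, for any algorithm,
$$\Pr[\mathcal E_1(\theta_1)>A/8]\ge\tfrac34\cdot\tfrac9{10}>2\alpha.$$
The instance is inadmissible with probability at most $\alpha$. So $\Phi(\tau)=\infty$ for $\tau\le A/8$. ∎

### B.3 Proofs of Proposition 4.5 and Corollary 4.6

*Proof of Proposition 4.5.* If $r^2\le v\Lambda$, then $D=r^2$ and the anchors suffice. Otherwise let $u$ be the unit vector from $w_e$ toward another of the given models. For $p\in[0,2r]$, the model $w_e+pu$ is a convex combination of the two. Its excess risk is
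$$Q(p)=\|a\|^2-2p\langle a,u\rangle+p^2,$$
and $Q(0)\le r^2\le Q(2r)$.

Let $\hat Q(p)=\hat A-2p\langle g,u\rangle+p^2$. By (5) and Lemma A.1(b), it is likely that $\sup_p|\hat Q-Q|\le C(D+r\sqrt{v\Lambda})$. The agent chooses $p$ to minimize $|\hat Q(p)-r^2|$. Since $Q$ takes the value $r^2$, this choice has $|Q(p)-r^2|\le2\sup_p|\hat Q-Q|$. ∎

*Proof of Corollary 4.6.* Split each dataset into three parts. Spend the first on $T$ pooling rounds. By Theorem 4.2, the error is then at most $2\sigma+4r$.

Spend the second part on one more round with $b=\lfloor n/9\rfloor$. The error becomes at most a known $r'$ with
$$r'^2\asymp r^2+v(\sqrt{d\Lambda}+d/\gamma)\lesssim r^2+\sigma^2.$$

The anchors are independent of the third part. Apply Theorem 4.4 to that part with radius $r'$ and $G=\sigma^2+r'^2$. The smallest budget in its range gives item 1, and $\tau=\infty$ gives item 2, since Algorithm 1 keeps every excess risk below $\tau'$. ∎

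### B.4 Proof of Theorem 4.8

In this subsection, constants may depend on $\mu,L,L_2,\sigma$.

**Upper bound.** Fix a large constant $C'$. If $r^2\le C'\sqrt{d\Lambda}/n$, return the anchors. Their excess risks are at most $Lr^2/2\lesssim D\le\bar r^2$. So assume the contrary, which implies $n\ge C'\sqrt{d\Lambda}$. Fix an agent and drop its index.

*Refining the anchor.* We first use half of the data to find $w$ with $\|w-\theta^*\|\le\rho:=C\bar r$. If $r^2\le d/n$, keep the anchor. Otherwise put $q=1-\mu/L$ and $b_j=\lfloor(1-q)nq^j/2\rfloor$. Let $J$ be the number of indices $j\ge0$ with $b_j\ge1$.

Run gradient descent with step $1/L$ on fresh batches of sizes $b_{J-1},\dots,b_0$. An exact step contracts the distance to $\theta^*$ by a factor $q$. Apply (F2) with $x=d+j$ to the batch of size $b_j$. Since $q^J\lesssim1/n$, it is likely that
$$\|w-\theta^*\|\le q^Jr+C\sum_{j<J}q^j\sqrt{\frac{d+j}{nq^j}}\lesssim\sqrt{d/n}.$$

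*Estimating the excess risk.* Let $u=\nabla\mathcal L(w)$, $H=\nabla^2\mathcal L(w)$ and $a=w-\theta^*$. The Hölder condition gives $\|u-Ha\|\lesssim\rho^{1+\beta}$ and $|\mathcal E(w)-\frac12a^\top Ha|\lesssim\rho^{2+\beta}$. Hence
$$\big|\mathcal E(w)-\tfrac12u^\top H^{-1}u\big|\lesssim\rho^{2+\beta}.$$

From three further batches of size $\lfloor n/6\rfloor$, compute two average gradients $g,g'$ and an average Hessian $\hat H$, all at $w$. By the matrix Hoeffding inequality, it is likely that
$$\|\hat H-H\|\le\epsilon:=C\sqrt{(\Lambda+\log d)/n}.$$
We have $\epsilon^2\lesssim\sqrt{d\Lambda}/n$, so $\epsilon\le\mu/2$ for $C'$ large.

Put $\hat{\mathcal E}=\frac12(g^\top\hat H^{-1}g')_+$. Conditioning on $\hat H$ and using (F2) and (F3), it is likely that
$$|\hat{\mathcal E}-\mathcal E(w)|\lesssim\rho\sqrt{\Lambda/n}+\sqrt{d\Lambda}/n+\epsilon\rho^2+\rho^{2+\beta}\lesssim D+\bar r^{2+\beta}.$$
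The last step uses $\epsilon\rho^2\le\epsilon^3+\rho^3$ and $\rho\lesssim\min\{1,\sqrt{d/n}\}$.

*Leveling.* Let $\tau_0=L\rho^2/2$, so that $\mathcal E(w)\le\tau_0$. Draw a uniform unit vector $U$. Return $\theta=w+pU$, where $p\ge0$ solves
$$\tfrac12p^2U^\top\hat HU=(\tau_0-\hat{\mathcal E})_+.$$
Then $p\lesssim\rho$, so $\mathcal E(\theta)\le K\bar r^2$ for a constant $K$. Taylor's formula gives
$$\mathcal E(\theta)=\mathcal E(w)+(\tau_0-\hat{\mathcal E})_++p\langle u,U\rangle+O(\epsilon\rho^2+\rho^{2+\beta}).$$
The first two terms sum to within $|\hat{\mathcal E}-\mathcal E(w)|$ of $\tau_0$. By (F2), it is likely that $|p\langle u,U\rangle|\lesssim\rho^2\sqrt{\Lambda/d}\lesssim D$. So all excess risks are within $O(D+\bar r^{2+\beta})$ of the common value $\tau_0$.

**Lower bound: the terms $F$ and $D$.** Let $\nu=(\mu+L)/2$. Take $\ell(\theta;z)=\frac\nu2\|\theta\|^2-\langle z,\theta\rangle$ with $z\sim N(\nu a,\sigma^2I)$. Then $\mathcal E(\theta)=\frac\nu2\|\theta-a\|^2$. A sufficient statistic is $y=Xa+N(0,I_d)$, where $X=\sqrt{n'}I_d$ and $n'=n\nu^2/\sigma^2$.

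Apply Appendix B.2 with $n'$ in place of $n$, keeping the noise variance equal to $1$ under both priors. Now $V_j=I+A_jW$ with $W=(n'/d)I_d$. The bounds (7) hold deterministically, and $A_1V_0-A_0V_1=\Delta I$. The proof uses no other property of the design, so
$$\Phi(\tau)\gtrsim F+\big(1-C\sqrt{\tau n/d}\big)_+D.$$
Since $D\bar r\sqrt{n/d}\le F$, this gives $\Phi(K\bar r^2)\gtrsim D$. It also gives $\Phi(\infty)\gtrsim F$.

**Lower bound: the term $\bar r^{2+\beta}$.** Put $\rho=\min\{r,\sigma\sqrt{d/n}/(4\nu)\}\asymp\bar r$. On the sphere of radius $\rho$, a cap of Euclidean radius $\rho$ has normalized measure at most $e^{-d/8}$. So there are $N=\lceil e^{d/8}\rceil$ points $u_i$ on this sphere at pairwise distance at least $\rho$.

Let $\psi(x)=\chi(\|x\|^2)$, where $\chi$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1/9,\infty)$. The second and third derivatives of $\psi$ have operator norms bounded independently of $d$. For signs $s\in\{\pm1\}^N$, define
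$$f(\theta)=\frac\nu2\|\theta\|^2-c\rho^{2+\beta}\sum_is_i\,\psi\Big(\frac{\theta-u_i}\rho\Big),\qquad \ell(\theta;z)=f(\theta)-\langle z,\theta\rangle .$$
The bumps have disjoint supports. Hence $\|\nabla^2f-\nu I\|\le Cc\rho^\beta$ and
$$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le Cc\rho^\beta\min\{1,\|\theta-\theta'\|/\rho\}\le Cc\|\theta-\theta'\|^\beta.$$

As the prior, draw $i$ uniformly and let $z\sim N(\nu u_i,\sigma^2I)$. For small $c$, Assumption 4.7 holds with anchor $0$. The minimizer is $u_i$, and the excess risk is
$$\mathcal E(\theta)=f(\theta)-\nu\langle u_i,\theta\rangle+\tfrac\nu2\rho^2+c\rho^{2+\beta}s_i .$$

Suppose that $\Phi(\infty)<\phi<c\rho^{2+\beta}$. Whenever $|\mathcal E(\theta)-\lambda|\le\phi$,
$$s_i=\operatorname{sign}\big(\lambda-f(\theta)-\tfrac\nu2\rho^2+\nu\langle u_i,\theta\rangle\big).$$
So for every $s$, Lemma B.1 gives a data-dependent halfspace that assigns the label $s_i$ to $u_i$ with probability at least $1-9e^{-\Lambda}$. We show that this is impossible for some $s$.

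The law of the data does not depend on $s$. Let $p_i$ be its density given $i$, let $p_0$ be its density for mean zero, and let $\pi_i$ be the posterior probabilities. Since $\int p_i^2/p_0=\exp(n\nu^2\rho^2/\sigma^2)\le e^{d/16}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_i\pi_i=\frac1N\int\max_ip_i\le\frac1N\Big(\sum_i\int\frac{p_i^2}{p_0}\Big)^{1/2}\le e^{-d/32}.$$

By Sauer's lemma, halfspaces induce a set $\mathcal H$ of at most $(N+1)^{d+1}$ sign patterns on the points $u_i$. For uniformly random $s$, the maximal inequality for Rademacher sums gives
$$\mathbb E_s\max_{h\in\mathcal H}\sum_i\pi_is_ih_i\le\Big(2\log|\mathcal H|\sum_i\pi_i^2\Big)^{1/2}\le Cd\,\big(\max_i\pi_i\big)^{1/2},$$
with $C$ absolute. The average of the right side over the data is at most $Cde^{-d/64}\le1/2$.

Hence, for some fixed $s$, every data-dependent halfspace errs with probability at least $1/4>9e^{-\Lambda}$. This contradiction proves $\Phi(\infty)\gtrsim\bar r^{2+\beta}$. Since $\Phi$ is nonincreasing, the theorem follows. ∎

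## C Broader Impact

Leveling deliberately raises the excess risk of the best-served agents to a common value. With the stated probability it respects the chosen budget, but it need not benefit every agent. In the dimension-free regime of Theorem 4.4, the common value can be far above $r^2$, so a very small FAA can coexist with poor models. FAA should therefore be reported together with the largest excess risk.
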